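# One Logarithm per Factor Update: Upper and Lower Bounds for Deterministic Sign-Based Proximal Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scaled proximal step with inverse metric $XX^\top$, where $X=D+uv^\top$, reduces to two scalar equations. The bilevel search of Li and Yuan solves them with $\mathcal O(\log^2(1/\epsilon))$ diagonal-metric proximal evaluations. We determine how far a search guided by residual signs can be improved. Let $X$ arise from $D$ by a fixed number $k$ of rank-one updates, so that there are $2k$ equations. Let $\chi$ bound the scaled updates and the scaled inverses of the intermediate factors. We prove that $\mathcal O(\log^k(\chi/\epsilon))$ sign evaluations give relative accuracy $\epsilon$, and that every deterministic sign-based method needs $\Omega(\log^k\min\{\chi,1/\epsilon\})$ in the worst case. The bounds match when $\chi$ and $1/\epsilon$ are polynomially related. More generally, for smooth strongly convex–concave functions of $n_1$ convex and $n_2$ concave variables, the exponent in the corresponding regime is $\max\{n_1,n_2\}$. The lower bound does not apply to methods that use exact residual values.

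**AMS classification:** 90C25, 90C47, 90C53, 90C60

## 1 Introduction

We study the subproblem
$$
z^*=\arg\min_{z\in\mathbb R^d}\Bigl\{\tfrac12\|z-x\|^2+h(Xz)\Bigr\},\tag{1}
$$
where $h$ is proper, closed and convex and $X$ is nonsingular. If $B^{-1}=XX^\top$, then $Xz^*$ is the $B$-metric proximal point of $h$ at $Xx$. A proximal quasi-Newton method solves one such problem per iteration. Its stepsize is absorbed into $h$.

Becker and Fadili [4] reduced the case of a diagonal-plus-rank-one metric to one monotone equation, which bisection solves. Becker, Fadili and Ochs [5] extended the reduction to higher rank. Li and Yuan [13] treated the rank-two Broyden metrics through the factor $X=D+uv^\top$. Their two residuals form the saddle gradient of a convex–concave function. Their certified solver nests two bisections and takes $\mathcal O(\log^2(1/\epsilon))$ evaluations. It moves its brackets according to residual signs, and uses magnitudes to certify these signs and to stop.

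This raises the question of whether each unknown must cost a logarithm. The question also concerns limited-memory methods. A BFGS update is a rank-one update of a factor [10], so $k$ curvature pairs lead to $2k$ unknowns.

With exact residual values, cutting-plane methods solve saddle problems of fixed dimension in logarithmically many evaluations [14]. Signs carry much less information. They exclude an orthant in place of a halfspace, and orthant exclusion alone permits no polylogarithmic search [6]. Nested searches obtain powers of a logarithm from further structure. Examples are the multidimensional dichotomy of Gladin et al. [9] and the planar $\mathcal O(\log^2(1/\epsilon))$ method of Hollender, Lawrence and Segal-Halevi [11].

On the lower-bound side, Anikin et al. [1] prove a single-logarithm bound for gradient signs, and match it on a restricted class. Two logarithms are necessary for planar Tarski fixed points [7], where monotonicity refers to the lattice order. We know of no earlier single-logarithm sign method for planar saddle problems, and of no earlier $\log^k$ lower bound for the gradient signs of convex functions of $k$ variables.

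We obtain the following results. Throughout, $k$ is fixed and methods are deterministic.

- We give a weighted bilevel search for planar convex–concave functions whose gradient is Lipschitz and satisfies an error bound. It uses a single logarithm of sign evaluations (Theorem 3.7). It applies to the residuals of [13] without change.
- We prove that minimizing a $1$-smooth, $\mu$-strongly convex function of $k$ variables to distance $\epsilon$ requires $\Omega(\log^k(1/\max\{\mu,\epsilon\}))$ sign evaluations (Theorem 4.4). Thus the planar result fails for general monotone maps.
- We identify the exponent $\max\{n_1,n_2\}$ for smooth strongly convex–concave functions when $\mu$ and $\epsilon$ are polynomially related (Corollary 4.5).
- For (1) with $k$ factor updates, we show that the exponent is $k$ when the conditioning is polynomially related to $1/\epsilon$ (Theorem 5.2).

Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to (1), and Section 6 lists what remains open.

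## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,C$ denote positive constants that depend only on $k$ and may change between occurrences. The point $\operatorname{prox}_h^P(a)$ minimizes $h(q)+\frac12(q-a)^\top P(q-a)$, and $P=I$ is omitted.

Let $\ell(t,\xi)$ be continuously differentiable, convex in $t$ and concave in $\xi$. Its *saddle gradient* $\mathcal T=(\nabla_t\ell,-\nabla_\xi\ell)$ is monotone, and its zeros are the saddle points.

A *sign evaluation* at $w$ returns the sign of every component of $\mathcal T(w)$. Our algorithms accept either sign for a zero component, and our lower bound allows zeros to be reported. An evaluation is *$\delta$-tolerant* if it may return either sign for components of absolute value at most $\delta$.

**Definition 2.1 (Regularity).** Group the variables of $\mathbb R^k\times\mathbb R^k$ into pairs $(t_j,\xi_j)$, and let $\mathcal T_{\le m}$ consist of the first $m$ pairs of components. A saddle gradient is *$\mu$-regular* if it is $1$-Lipschitz and, for every $m\le k$,
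$$
\|\mathcal T_{\le m}(w)-\mathcal T_{\le m}(w')\|\ge\mu\|w-w'\|
$$
whenever $w$ and $w'$ agree in all pairs $j>m$.

With the later pairs frozen, $\mathcal T_{\le m}$ is then a bijection of $\mathbb R^{2m}$. Indeed, its range is closed, and it is open by invariance of domain. Every $1$-Lipschitz, $\mu$-strongly monotone saddle gradient is $\mu$-regular.

**Proposition 2.2 (Moreau envelopes [3]).** The function $M_h(a)=\min_q\{h(q)+\frac12\|q-a\|^2\}$ is convex, and $\nabla M_h(a)=a-\operatorname{prox}_h(a)$ is $1$-Lipschitz. Every convex function with $1$-Lipschitz gradient equals $M_h$ for some proper closed convex $h$.

**Proposition 2.3 (Whitney extension [2, 16]).** Let $\mathcal S\subset\mathbb R^k$, $P:\mathcal S\to\mathbb R$ and $H:\mathcal S\to\mathbb R^k$. Suppose that $H$ is $\Lambda$-Lipschitz and
$$
|P(y')-P(y)-\langle H(y),y'-y\rangle|\le\Lambda\|y'-y\|^2\qquad(y,y'\in\mathcal S).
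$$
Then $P$ extends to $\mathbb R^k$ with a $C\Lambda$-Lipschitz gradient that equals $H$ on $\mathcal S$.

**Lemma 2.4 (Interpolation by a gradient).** Let $H:\mathbb R^k\to\mathbb R^k$ be $\theta$-Lipschitz and let $\mathcal S$ be finite. Some function with $C|\mathcal S|^2\theta$-Lipschitz gradient has gradient $H$ on $\mathcal S$.

*Proof.* Take a Euclidean minimum spanning tree of $\mathcal S$. Define $P$ on $\mathcal S$ by integrating $H$ along the tree from a root. Every edge of the tree path from $y$ to $y'$ has length at most $\|y-y'\|$, so the path has length at most $|\mathcal S|\,\|y-y'\|$. Integrating $H-H(y)$ along it verifies Proposition 2.3 with $\Lambda=|\mathcal S|^2\theta$. ∎

## 3 Weighted Bilevel Search

The search usually ends its inner solve after eight evaluations. The resulting outer decision may be wrong, but then the inner bracket contains $\xi^*$. Two weight functions record progress in either case. Occasionally the inner solve continues, and the saddle structure bounds the total cost of these continuations.

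**Assumption 3.1.** The saddle gradient $\mathcal T=(T_1,T_2)$ of $\ell:\mathbb R^2\to\mathbb R$ is $1$-Lipschitz and has a zero $w^*=(t^*,\xi^*)\in[-1,1]^2$. For a known $\mu\in(0,1]$, it satisfies $\|\mathcal T(w)\|\ge\mu\|w-w^*\|$ for all $w$.

This assumption is in force in Sections 3.1–3.3. Given $\epsilon\in(0,\frac12]$, put
$$
\lambda=\mu\epsilon/1000,\qquad\eta=\lambda^4,\qquad\delta=\lambda^9 .
$$
Evaluations may be $\delta$-tolerant.

### 3.1 Excluded quadrants

**Lemma 3.2 (Small residual).** Let $w\in[-3,3]^2$ and $\varrho\in(0,1]$. Suppose that, for each $i=1,2$, either $|T_i(w)|\le\theta$, or
$$
|w_i-w_i^*|\ge\varrho\quad\text{and}\quad T_i(w)(w_i-w_i^*)\le0 .
$$
Then $\|\mathcal T(w)\|\le10\theta/\varrho$.

*Proof.* In both cases $T_i(w)(w_i-w_i^*)\le5\theta-\varrho|T_i(w)|$. The left sides have a nonnegative sum by monotonicity. ∎

Fix an offset $o\in\{0,\frac13,\frac23\}$. The *label* of $w$ is the sign pair returned after rounding both coordinates to the nearest point of $\eta(\mathbb Z+o)$, with ties rounded up. Its $i$th entry is the sign of $T_i(w)$ whenever $|T_i(w)|>\eta$.

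Call the offset *good* if $t^*$ and $\xi^*$ are both at distance at least $\eta/6$ from $\eta(\mathbb Z+o)$. Each coordinate rules out at most one offset, so a good offset exists. For a good offset, let $(t^\circ,\xi^\circ)$ be the center of the grid square containing $w^*$. Put $\operatorname{side}(s)=+$ for $s>0$ and $\operatorname{side}(s)=-$ otherwise.

**Lemma 3.3 (Exclusion).** For a good offset, no $(t,\xi)\in[-2,2]^2$ has the label
$$
\bigl(\operatorname{side}(t^\circ-t),\operatorname{side}(\xi^\circ-\xi)\bigr).
$$

*Proof.* This pair is the sign pair of $w^*-w$, where $w$ is the rounded point. If it were the label, Lemma 3.2 with $\theta=\delta$ and $\varrho=\eta/6$ would give
$$
\mu\eta/6\le\|\mathcal T(w)\|\le60\delta/\eta .
$$
This means $\mu\le360\lambda$, which is false. ∎

### 3.2 The search

We maintain a probability density $\pi$ for $t$ and a probability density $\nu$ for $\xi$. Querying the median of a reweighted density is the idea of probabilistic bisection [12]. Both densities are left-continuous step functions. We record their jumps by *marks*, counted with multiplicity.

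**Algorithm 1 (Weighted bilevel search for one offset).** Start with $\pi=\nu=\frac14$ on $(-2,2]$, with $J=(-2,2]$, and with no marks. Perform $K=\lceil\log_{9/8}(16\lambda^{-4})\rceil$ rounds of the following steps.

1. Let $t$ be the median of $\pi$. Choose $\xi_0<\dots<\xi_9$ dividing $J=(\xi_0,\xi_9]$ into intervals of $\nu$-mass $\frac19$.
2. Obtain the labels $(a_i,b_i)$ of $(t,\xi_i)$ for $1\le i\le8$. Set $(a_0,b_0)=(a_1,-)$ and $(a_9,b_9)=(a_8,+)$. Choose $i$ with $b_i=-$ and $b_{i+1}=+$, and put $a=a_i$.
3. **Tilt, if $a_{i+1}=a$.** Multiply $\pi(s)$ by $\frac12$ where $\operatorname{side}(s-t)=a$, and by $\frac32$ elsewhere. Multiply $\nu$ by $3$ on $(\xi_i,\xi_{i+1}]$, and by $\frac34$ elsewhere. Add a mark of $\pi$ at $t$, and marks of $\nu$ at those of $\xi_i,\xi_{i+1}$ that are interior to $J$.
4. **Cut, if $a_{i+1}=-a$.** Set $(\xi^-,\xi^+)=(\xi_i,\xi_{i+1})$ and repeat the following.
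   - If $\xi^+-\xi^-<\lambda$, stop the algorithm and return $(t,\xi^-)$.
   - Choose a trial $\xi\in(\xi^-,\xi^+)$. While this interval contains marks of $\nu$, take alternately the largest and the smallest one. Afterwards take the midpoint.
   - If $(t,\xi)$ has label $(a,-)$, set $\xi^-=\xi$. If it has label $(-a,+)$, set $\xi^+=\xi$.
   - If it has label $(a,+)$, set $J=(\xi_0,\xi^+]$. If it has label $(-a,-)$, set $J=(\xi^-,\xi_9]$. In these two cases, restrict $\nu$ to $J$, renormalize it, erase its marks outside the interior of $J$, and end the round.

Tilts preserve total mass. Each mark accounts for a jump by a factor of at most $4$.

If the algorithm stops early, both entries of the label change within distance $\lambda$ of the returned point $w$. Then $|T_i(w)|\le\lambda+\eta$ for both $i$, so $\|w-w^*\|\le\epsilon$ for any offset.

**Lemma 3.4 (Progress).** For a good offset, $\xi^\circ$ remains in $J$, and every completed round multiplies $\pi(t^\circ)\nu(\xi^\circ)$ by at least $9/8$.

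*Proof.* Consider a tilt. If $\xi^\circ\in(\xi_i,\xi_{i+1}]$, the factor is at least $\frac12\cdot3$. Otherwise, the end of this interval nearer to $\xi^\circ$ was evaluated, and Lemma 3.3 at that end gives $\operatorname{side}(t^\circ-t)\ne a$. The factor is then $\frac32\cdot\frac34$.

Consider a cut that deletes the part above $\xi^+$. The labels $(a,+)$ and $(-a,+)$ both occur on the line of abscissa $t$, at heights at most $\xi^+$. Lemma 3.3 gives $\xi^\circ\le\xi^+$. The other cut is symmetric. Since $1\le i\le7$ in a cut, the deleted mass is at least $\frac19$. Renormalization gives the factor $9/8$. ∎

### 3.3 Amortized cost and certification

Let $\ell^*=\ell(w^*)$ and define, for $\xi\in[-2,2]$,
$$
g(\xi)=\ell^*-\min_{|t|\le2}\ell(t,\xi),\qquad\bar g=g+\eta .
$$
The function $g$ is convex and $5$-Lipschitz, and $g(\xi^*)=0$. Moreover,
$$
g(\xi)\ge\mu^2|\xi-\xi^*|^2/9.\tag{2}
$$

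To see this, put $s=\mu|\xi-\xi^*|\le3$. One component of $\mathcal T(t^*,\xi)$ has size at least $s/2$. If it is the second, smoothness and $\ell(t^*,\cdot)\le\ell^*$ give $\ell^*-\ell(t^*,\xi)\ge s^2/8$. If it is the first, moving $t^*$ by $s/3$ decreases $\ell(\cdot,\xi)$ by at least $s^2/6-s^2/18$.

The next lemma shows that a long inner solve forces a large decrease of $\bar g$ at an endpoint of $J$.

**Lemma 3.5 (Decrease at a cut).** For a good offset, suppose that a cut replaces $\xi_9$ by $\xi^+$. Put $\theta=(\xi^+-\xi^-)/(\xi_9-\xi^-)$, using the final bracket. Then
$$
\bar g(\xi^+)\le18\,\theta\,\bar g(\xi_9).
$$
The reflected statement holds for cuts at the lower end.

*Proof.* By Lemma 3.4, $\xi^*\le\xi^++\eta$. We first show that
$$
g(\xi^+)\le7\eta+2\theta g(\xi_9).\tag{3}
$$
For $\xi^*>\xi^+$ this follows from the Lipschitz bound. For $\xi^*\in[\xi^-,\xi^+]$ it follows from convexity.

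Suppose that $\xi^*<\xi^-$. The function $\varphi=\ell^*-\ell(t,\cdot)$ is convex and satisfies $\varphi\le g$. The label at $\xi^-$ gives $\varphi'(\xi^-)\le\eta$. Since $\varphi(\xi^*)\le0$, we obtain $\varphi(\xi^-)\le3\eta$.

The first entries of the labels at $\xi^-$ and $\xi^+$ differ. Hence $|T_1(t,\xi')|\le\eta$ for some $\xi'\in[\xi^-,\xi^+]$. Convexity in $t$, followed by convexity of $\varphi$, gives
$$
g(\xi')\le\varphi(\xi')+4\eta\le7\eta+\theta g(\xi_9).
$$
Convexity of $g$ gives $g(\xi^+)\le g(\xi')+\theta g(\xi_9)$. This proves (3).

It remains to show that $\eta\le2\theta\bar g(\xi_9)$. This is clear if $\theta\ge\frac12$. Otherwise put $\Delta=\xi_9-\xi^-$. Then $\theta\Delta\ge\lambda$ and $\xi_9-\xi^*\ge\Delta/2-\eta\ge\Delta/3$. By (2),
$$
\theta g(\xi_9)\ge\mu^2\theta\Delta^2/81\ge\mu^2\lambda^2/81\ge\eta.\qquad∎
$$

**Lemma 3.6 (Total cost).** For a good offset, Algorithm 1 makes at most $C\log(1/\lambda)$ evaluations.

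*Proof.* Consider a completed cut at the upper end that erases $m$ marks. Every trial at a largest mark, except possibly the last one, becomes the upper end of the bracket. That mark is erased by the cut. Hence there are at most $2m+3$ trials at marks.

Suppose that $j$ midpoint trials halve the bracket. If $j\ge1$, the first of them starts from a bracket of length $l=2^j(\xi^+-\xi^-)$ on which $\nu$ is constant. There $\nu\le1/l$. Thus $\nu\le4^m/l$ on the deleted interval, which has mass at least $\frac19$. It follows that $l\le9\cdot4^m(\xi_9-\xi^+)$. Lemma 3.5 now gives
$$
2^j\le\frac{9\cdot4^m}{\theta}\le162\cdot4^m\,\frac{\bar g(\xi_9)}{\bar g(\xi^+)} ,
$$
and these inequalities also hold for $j=0$. The round therefore costs at most
$$
C+4m+\log_2\frac{\bar g(\xi_9)}{\bar g(\xi^+)} .
$$

At most $2K$ marks of $\nu$ are ever created. The logarithms telescope, and $\eta\le\bar g\le C$. Lower cuts are counted in the same way. A tilt costs eight evaluations, and a final interrupted cut costs at most $2K+\log_2(1/\lambda)+C$. ∎

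**Theorem 3.7 (One logarithm in the plane).** Under Assumption 3.1, a deterministic method finds a point within $\epsilon$ of $w^*$ using $\mathcal O(\log(1/(\mu\epsilon)))$ sign evaluations. All of them are made in $[-3,3]^2$ and may be $\delta$-tolerant. The implied constant is absolute.

*Proof.* Run Algorithm 1 for all three offsets, and abandon any run that exceeds the bound of Lemma 3.6. An early return solves the problem, so suppose that none occurs.

*Candidates.* For each completed run, take maximal $\lambda$-separated subsets of $\{\pi\ge\lambda^{-2}\}$ and $\{\nu\ge\lambda^{-2}\}$. Their points are candidates for $t^*$ and $\xi^*$, respectively.

Between two consecutive candidates, the density is somewhere at most $1/\lambda$. This requires at least $\log_4(1/\lambda)$ marks. A run creates at most $3K$ marks, so there are $\mathcal O(1)$ candidates. For a good offset, Lemma 3.4 gives $\pi(t^\circ)\nu(\xi^\circ)\ge\lambda^{-4}$. Hence some candidate is within $2\lambda$ of the corresponding coordinate of $w^*$.

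*Testing a candidate.* The test follows the closing step of the planar method in [11], and uses no rounding. We describe it for a candidate $\hat t$. For the other coordinate, exchange the roles of $t$ and $\xi$.

Call $(t,\xi)$ with $|\xi|\le2$ *$\theta$-balanced* if $T_2\le\theta$ unless $\xi=-2$, and $T_2\ge-\theta$ unless $\xi=2$. Such a point satisfies the hypothesis of Lemma 3.2 for $i=2$. On each line $t^\pm=\hat t\pm3\lambda$, checking the endpoints and bisecting on the second sign gives a $2\eta$-balanced point $w^\pm$. The candidate passes if the first signs at $w^-$ and $w^+$ are $-$ and $+$.

A candidate with $|\hat t-t^*|\le2\lambda$ passes. Otherwise Lemma 3.2 with $\varrho=\lambda$ would give $\mu\lambda\le20\eta/\lambda$, which is false.

If a candidate passes, bisect the segment $[w^-,w^+]$ on the first sign to obtain $w$ with $|T_1(w)|\le2\eta$. Since $T_2$ is nondecreasing in $\xi$ and $1$-Lipschitz, $w$ is $8\lambda$-balanced. Lemma 3.2 with $\varrho=1$ gives $\|\mathcal T(w)\|\le80\lambda$, so $\|w-w^*\|\le\epsilon$. Each test costs $\mathcal O(\log(1/\lambda))$ evaluations. ∎

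### 3.4 Nesting pairs of variables

A faster solver for a block of variables can be nested, as was done for Tarski fixed points in [8].

**Theorem 3.8 (Upper bound).** Let $\mathcal T$ be a $\mu$-regular saddle gradient on $\mathbb R^k\times\mathbb R^k$ whose zero $w^*$ lies in the unit ball. For $\epsilon\in(0,\frac12]$, a deterministic method finds a point within $\epsilon$ of $w^*$ using at most $C\log^k(1/(\mu\epsilon))$ sign evaluations.

*Proof.* The case $k=1$ is Theorem 3.7. For $k>1$, write $y$ for the last pair, and let $\hat w(y)$ be the zero of $\mathcal T_{\le k-1}(\cdot,y)$. Regularity makes $\hat w$ Lipschitz with constant $1/\mu$.

The inner partial derivatives vanish at $(\hat w(y),y)$. Hence $y\mapsto\ell(\hat w(y),y)$ is differentiable, and its saddle gradient $\bar{\mathcal T}(y)$ is the last pair of $\mathcal T(\hat w(y),y)$. The map $\bar{\mathcal T}$ inherits monotonicity, so the reduced function is convex–concave. It is also $2/\mu$-Lipschitz and satisfies $\|\bar{\mathcal T}(y)\|\ge\mu\|y-y^*\|$.

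Apply Theorem 3.7 to $(\mu/2)\bar{\mathcal T}$, with error-bound constant $\mu^2/2$ and accuracy $\mu\epsilon/4$. The required tolerance satisfies $\log(1/\delta)=\mathcal O(\log(1/(\mu\epsilon)))$.

A tolerant evaluation at $y\in[-3,3]^2$ is obtained by computing $\hat w(y)$ within $\delta$ and reading the last two signs. Since $\|\hat w(y)\|\le7/\mu$, rescaling and induction bound its cost by $C\log^{k-1}(1/(\mu\epsilon))$. A last inner solve with accuracy $\epsilon/2$ gives the output. ∎

## 4 A Lower Bound for Gradient Signs

We build $k$ nested searches, in which each search must be completed before the next becomes visible. It is not enough to make the later searches contribute little to the gradient. Bisection locates a zero of a partial derivative to high precision, and would detect such a contribution. We therefore remove their influence on the signs exactly. The correction is not a gradient, and Lemma 2.4 repairs this at the end.

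Let $n$ be a sufficiently large integer, and put
$$
\rho_i=2^{-(k+4)i},\qquad\tau=\rho_n^2 .
$$
Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$, vanishes outside $(-\frac34,\frac34)$, and satisfies $|\omega'|\le3$ and $\sum_{p\in\mathbb Z}\omega(\cdot-p)=1$.

### 4.1 Random profiles

The building block is a parametrized version of the nested scalar constructions of information-based complexity [15]. Let $0\le m<k$. Take independent uniform bits $\sigma_{i,p}\in\{\pm1\}$ for $1\le i\le n$ and $p\in\mathbb Z^m$. For $(s,x)\in\mathbb R\times\mathbb R^m$, define
$$
\psi_i(x)=\sum_p\sigma_{i,p}\prod_{l=1}^m\omega(x_l-p_l),\qquad\phi_i=\sum_{l\le i}\rho_l\psi_l,
$$
$$
e(s,x)=s-\sum_{i=1}^n\rho_i\psi_i(x)\,\omega\!\left(\frac{s-\phi_{i-1}(x)}{12\rho_i}\right).
$$
For $m=0$ there is one bit for each $i$. We say that $(s,x)$ *reaches depth $i$* if $|s-\phi_{i-1}(x)|<12\rho_i$.

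**Lemma 4.1 (Profile estimates).** The following hold for every choice of bits.

1. $|\partial_se-1|\le\frac14$, $|e-s|\le1$, and $e=s$ for $|s|\ge1$.
2. The first derivatives of $e$ and $\phi_i$ are bounded by $C$. The second derivatives of $e$ are bounded by $C/\rho_n$.
3. The zero of $e(\cdot,x)$ is $\phi_n(x)\in[-1,1]$. Every point with $|e|\le2\rho_n$ reaches depth $n$.

*Proof.* A point that reaches depth $i+1$ satisfies
$$
|s-\phi_{i-1}|<\rho_i+12\rho_{i+1}\le2\rho_i .
$$
It therefore reaches depth $i$, and the $i$th cutoff equals $1$ nearby. If a point does not reach depth $i$, the $i$th cutoff vanishes nearby. Thus at most one cutoff is not locally constant. Parts 1 and 2 follow by differentiation.

At $s=\phi_n(x)$ all cutoffs equal $1$, so $e=0$. If $|e|\le2\rho_n$, part 1 gives $|s-\phi_n|\le3\rho_n$. Hence $|s-\phi_{n-1}|\le4\rho_n$. ∎

A *probe* is a nonempty set $Q\subset\mathbb R^{1+m}$ of diameter at most $\tau$. In this subsection, distances are taken in the maximum norm. A probe reaches depth $i$ if one of its points does. At each depth $i$ reached, it reveals the bits $\sigma_{i,p}$ with $p$ within distance $1$ of its projection to $\mathbb R^m$.

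Whether $Q$ reaches depth $i$ is determined by the bits it reveals at smaller depths. The revealed bits determine $e$ on $Q$.

**Lemma 4.2 (Few regions are solved).** Suppose that $N\le1/(3\tau)$ probes are chosen adaptively, using the revealed bits and independent randomness. The number $N$ may be random. Tile $\mathbb R^m$ by half-open cubes of side $1/\tau$. Let $Z$ count the cubes that meet the projection of a probe reaching depth $n$. Then
$$
\mathbb EZ\le C\,\mathbb EN/n .
$$

*Proof.* Call $(Q,i)$ *fresh* if $Q$ reaches depth $i$ and all bits that it reveals at this depth are new.

Let $(Q,i)$ be fresh with $i<n$, and fix $(s,x)\in Q$. Some new bit has weight at least $2^{1-k}$ in $\psi_i(x)$. Flipping it changes $\phi_i(x)$ by at least $64\rho_{i+1}$. For $Q$ to reach depth $i+1$, we need
$$
|s-\phi_i(x)|<12\rho_{i+1}+C\tau\le13\rho_{i+1}.
$$
At most one value of that bit allows this. Hence every fresh pair is the last depth reached by its probe with conditional probability at least $\frac12$. The expected number of fresh pairs is therefore at most $2\,\mathbb EN$.

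Now take a cube counted by $Z$, a probe that witnesses this, and any $i\le n$. If the probe is not fresh at depth $i$, it shares a bit of that depth with an earlier probe. Any two points of their projections are within distance $3$. Repeating this step, we find a fresh pair of depth $i$ within distance $3N\le1/\tau$ of the cube.

A given fresh pair arises in this way for at most $4^m$ cubes. Thus $nZ$ is at most $4^m$ times the number of fresh pairs. ∎

### 4.2 A nested vector field

For $1\le j\le k$, take independent profiles $e_j$ with $m=k-j$, and put $\alpha_j=\tau^{3(k+1-j)}$. For $y\in\mathbb R^k$, define
$$
g_j(y)=\alpha_j\,e_j\!\left(\frac{y_j}{\alpha_j},\frac{\tau(y_{j+1},\dots,y_k)}{\alpha_j}\right),\qquad\zeta_j(y)=\omega(4^j\|y\|),
$$
$$
W_j=\zeta_j\,(g_j-y_j),\qquad G(y)=y+W(y).
$$
Note that $\zeta_j=1$ on the support of every $\zeta_i$ with $i>j$. Solving $g_k=0,\dots,g_1=0$ in this order gives a point $y^*$ with $|y_j^*|\le\alpha_j$ and $G(y^*)=0$.

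The field $G$ is close to a gradient. Let $P_j$ be the primitive of $g_j-y_j$ in the variable $y_j$ that vanishes at $y_j=0$, and put
$$
F_0(y)=\tfrac12\|y\|^2+\sum_j\zeta_j(y)P_j(y).
$$
By Lemma 4.1 and scaling, $|P_j|+\|\nabla P_j\|\le C\alpha_j$ and $|\partial_j^2P_j|\le\frac14$. All other second derivatives of $P_j$ are at most $C\tau/\rho_n=C\rho_n$ in absolute value.

The Jacobians of $G$ and $\nabla F_0$ therefore both equal $I+\operatorname{diag}(\zeta_j\partial_j^2P_j)+\mathcal O(\rho_n)$. Hence
$$
\operatorname{Lip}(\nabla F_0-\mathrm{id})\le\tfrac14+C\rho_n,\qquad\operatorname{Lip}(G-\nabla F_0)\le C\rho_n.\tag{4}
$$

The answers given to the method will be computed from a masked field $\widetilde G$, defined by
$$
\beta_j=\omega\!\left(\frac{g_j}{\rho_n\alpha_j}\right),\qquad\widetilde G_j=y_j+\beta_1\cdots\beta_{j-1}W_j .
$$
Profile $j$ enters $\widetilde G(y)$ only if all earlier profiles reach depth $n$ at $y$.

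### 4.3 A sign-preserving correction

Put $\varsigma=\tau^{3k+1}$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$, where
$$
\gamma_1=1,\qquad\gamma_{m+1}=\varsigma^2\gamma_m^2 .
$$
Fix an orthogonal matrix $A$, with rows $a_i^\top$, such that for each $m$ all $m\times m$ minors of its first $m$ columns are nonzero. Orthonormalizing the columns of a Vandermonde matrix gives one. Below, the subscripts $\le m$ and $>m$ mean that the other entries of a vector are replaced by zero.

**Lemma 4.3 (Exact hiding).** For every choice of bits there is a field $\widehat G$ with $\widehat G(y^*)=0$ and $\operatorname{Lip}(\widehat G-G)\le C\varsigma$ such that, everywhere,
$$
|a_i^\top\Gamma(\widetilde G-\widehat G)|\le C\varsigma\,|a_i^\top\Gamma\widehat G|\qquad(1\le i\le k).\tag{5}
$$
In particular, $A\Gamma\widetilde G$ and $A\Gamma\widehat G$ have the same signs and the same zero entries.

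*Proof.* Fix $1\le m<k$ and let $\mathcal V_m=\mathbb R^m\times\{0\}$. A unit vector $u\in\mathcal V_m$ is annihilated by at most $m-1$ rows of $A$, and these rows are linearly independent on $\mathcal V_m$. So some matrix $S$ with range in $\mathcal V_m$ satisfies $a_i^\top(I+S)=0$ for all of them. For the other rows, $a_i^\top u'$ is bounded away from zero when $u'$ is near $u$.

The conditions on $S$ are affine. A finite partition of unity on the unit sphere of $\mathcal V_m$ therefore gives $c_0>0$ and a smooth matrix function $S_m$ on $\mathcal V_m\setminus\{0\}$. It is positively homogeneous of degree zero, has range in $\mathcal V_m$, and satisfies
$$
a_i^\top(I+S_m(u))=0\quad\text{whenever}\quad|a_i^\top u|\le c_0\|u\|.\tag{6}
$$
Both $c_0$ and $S_m$ depend only on $A$.

Put $Y=\Gamma G$ and
$$
E_m=\beta_1\cdots\beta_{m-1}(1-\beta_m)\,\Gamma W_{>m}.
$$
Telescoping gives $Y=\Gamma\widetilde G+\sum_{m<k}E_m$. Define
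$$
\widehat G=G+\Gamma^{-1}\sum_{m<k}S_m(Y_{\le m})E_m,
$$
where a summand is zero when $E_m=0$. Then
$$
\Gamma\widehat G=\Gamma\widetilde G+\sum_{m<k}\bigl(I+S_m(Y_{\le m})\bigr)E_m.\tag{7}
$$
All $E_m$ vanish at $y^*$, so $\widehat G(y^*)=0$.

On the support of $E_m$ we have $\|y\|\le1$, $G_m=g_m$ and $|g_m|\ge\rho_n\alpha_m/4\ge\varsigma$. Thus, on this support,
$$
\|Y_{\le m}\|\ge\gamma_m\varsigma,\qquad\|Y_{>m}\|+\|E_m\|\le C\gamma_{m+1}\le C\varsigma\|Y_{\le m}\|.\tag{8}
$$
There the derivative of $E_m$ is at most $C\gamma_{m+1}/\varsigma$, and that of $S_m(Y_{\le m})$ is at most $C/(\gamma_m\varsigma)$. The norm of $\Gamma^{-1}$ on $\mathcal V_m$ is $1/\gamma_m$. Each summand of $\widehat G-G$ is therefore smooth, with derivative at most $C\gamma_{m+1}/(\gamma_m^2\varsigma)=C\varsigma$.

It remains to prove (5). Suppose that $|a_i^\top Y|\le c_0\|Y\|/2$. By (8), condition (6) holds for $u=Y_{\le m}$ whenever $E_m\ne0$. By (7), the left side of (5) is then zero.

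Otherwise $|a_i^\top Y|>c_0\|Y\|/2$. By (8), both $\Gamma\widetilde G$ and $\Gamma\widehat G$ are within $C\varsigma\|Y\|$ of $Y$. This gives (5) for large $n$. ∎

### 4.4 Query complexity

**Theorem 4.4 (Lower bound).** For each $k\ge1$ there is $c>0$ with the following property. Let $\theta=\max\{\mu,\epsilon\}\le c$. Consider the $\mu$-strongly convex functions on $\mathbb R^k$ with $1$-Lipschitz gradient and minimizer in the unit ball. Every deterministic method that locates the minimizer within $\epsilon$ needs at least
$$
c\log^k(1/\theta)
$$
evaluations of the gradient signs in the worst case. The same bound holds if each evaluation returns every partial derivative with an adversarial relative error of at most $\theta^c$.

*Proof.* Choose the largest $n$ with $\theta\le\varsigma\gamma_k^2/3$. The number $\log(1/(\varsigma\gamma_k^2))$ is a constant multiple of $n$, so $n=\Theta(\log(1/\theta))$. In particular, $C\varsigma\le\theta^c$ when $c$ is small. Suppose that the method always uses at most $N\le n^k$ evaluations.

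Identify a query $t$ with $y=\gamma_k^{-1}\Gamma A^\top t$. Answer it with the vector $\frac23\gamma_kA\Gamma\widetilde G(y)$, or with its signs.

*The answers are consistent.* Fix all bits and run the method for at most $N$ queries. Let $\mathcal S$ consist of the queried points $y$ and $y^*$. By (4) and Lemma 4.3, $\widehat G-\nabla F_0$ is $C\rho_n$-Lipschitz. Apply Lemma 2.4 to this field and add the resulting function to $F_0$. We obtain $F$ with $\nabla F=\widehat G$ on $\mathcal S$ and
$$
\operatorname{Lip}(\nabla F-\mathrm{id})\le\tfrac14+Cn^{2k}\rho_n\le\tfrac12 .
$$

Define
$$
f(t)=\tfrac23\gamma_k^2\,F(\gamma_k^{-1}\Gamma A^\top t).
$$
This function has a $1$-Lipschitz gradient and is strongly convex with modulus $\gamma_k^2/3\ge\mu$. Its minimizer $\gamma_kA\Gamma^{-1}y^*$ lies in the unit ball. By (5), all answers are valid for $f$.

The method must therefore stop within $N$ queries with an $\epsilon$-accurate output. Since $y_k=(A^\top t)_k$, the output satisfies $|\hat y_k-y_k^*|\le\epsilon\le\rho_n\alpha_k$. By Lemma 4.1, the point $\hat y_k/\alpha_k$ reaches depth $n$ in $e_k$. This holds for every choice of bits.

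*Counting.* Now let the bits be random. For each $j$, tile the space of $(y_j,\dots,y_k)$ by half-open cubes of side $\tau\alpha_j$, called level-$j$ cells. In the arguments of $e_j$, such a cell is a probe.

To answer a query $y$, proceed through $j=1,2,\dots,k$. Probe the level-$j$ cell of $y$, unless this has been done before. Evaluate $g_j(y)$, and stop if $\beta_j(y)=0$. This determines $\widetilde G(y)$. Let $N_j\le N$ be the number of level-$j$ probes.

If a level-$(j+1)$ cell is probed for the query $y$, then $\beta_j(y)\ne0$. So the level-$j$ cell of $y$ reaches depth $n$. In the arguments of $e_j$, the level-$(j+1)$ cells have side $\tau^2\alpha_{j+1}/\alpha_j=1/\tau$. The other profiles are independent of $e_j$, so Lemma 4.2 gives
$$
\mathbb EN_{j+1}\le C\,\mathbb EN_j/n\qquad(j<k).
$$

At level $k$, add one probe at the output. Then $Z=1$ in Lemma 4.2, and hence $\mathbb EN_k\ge cn$. Combining these inequalities gives $N\ge cn^k$. ∎

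**Corollary 4.5 (Exponent for saddle problems).** Fix $n_1,n_2\ge0$ with $k=\max\{n_1,n_2\}\ge1$. Consider the $\mu$-strongly convex–concave functions on $\mathbb R^{n_1}\times\mathbb R^{n_2}$ with $1$-Lipschitz gradient and saddle point in the unit ball. For small $\mu$ and $\epsilon$, the deterministic worst-case number $N$ of sign evaluations needed to locate the saddle point within $\epsilon$ satisfies
$$
c\log^k\frac1{\max\{\mu,\epsilon\}}\le N\le C\log^k\frac1{\mu\epsilon}.
$$

*Proof.* For the upper bound, pad the smaller block with variables that enter through $\pm\frac12\|\cdot\|^2$, and apply Theorem 3.8. For the lower bound, assume by symmetry that $n_1=k$, and apply Theorem 4.4 to $\ell=f(t)-\frac12\|\xi\|^2$. ∎

## 5 Complexity of Factorized Proximal Steps

Let $D\succ0$ be diagonal, and let
$$
X_j=D+\sum_{i\le j}u_iv_i^\top,\qquad X=X_k=D+UV^\top .
$$
We assume that every $X_j$ is nonsingular and that $\chi\ge2$ satisfies
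$$
\|D^{-1}u_j\|,\ \|v_j\|,\ \|X_j^{-1}D\|\le\chi\qquad(1\le j\le k).\tag{9}
$$
For $(t,\xi)\in\mathbb R^k\times\mathbb R^k$, define
$$
\begin{aligned}
q&=\operatorname{prox}_h^{D^{-2}}(Dx+Ut-DV\xi),& z&=D^{-1}(q-Ut),\\
r_1&=V^\top z-t,& r_2&=U^\top D^{-1}(x-z-V\xi)-\xi .
\end{aligned}\tag{10}
$$
For $k=1$, these are the residuals of [13].

A *sign-based method* knows $D,U,V,x$ and a bound $R\ge\|z^*-x\|$. It chooses points $(t,\xi)$ using only the signs of earlier residuals, and returns $z(t,\xi)$ at a final point of its choice. It has *relative accuracy $\epsilon$* if $\|z-z^*\|\le\epsilon R$. Each evaluation costs one diagonal-metric proximal map.

**Lemma 5.1 (Regularity of the residual system).** Under (9), $\mathcal T=(r_2,-r_1)$ is a saddle gradient, and a positive multiple of it is $c\chi^{-6}$-regular. Its zero gives $z=z^*$ and lies within $C\chi^2R$ of $(V^\top x,0)$. The map $z(t,\xi)$ is $C\chi$-Lipschitz.

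*Proof.* Replacing $h$ by $h\circ D$ and $U$ by $D^{-1}U$, we may take $D=I$. Then $s=x-z-V\xi$ belongs to $\partial h(q)$, and $r_2=U^\top s-\xi$. By Proposition 2.2, $\mathcal T$ is the saddle gradient of
$$
\ell(t,\xi)=M_h(x+Ut-V\xi)+\langle\xi,V^\top x-t\rangle-\tfrac12\|V\xi\|^2.\tag{11}
$$
This function is convex–concave. Nonexpansiveness of the proximal map gives the Lipschitz constants $C\chi^2$ for $\mathcal T$ and $C\chi$ for $z$.

Take two points that agree in all pairs $j>m$, and write $\Delta$ for differences. Keep only the first $m$ entries of $t,\xi,r_1,r_2$, and let $U_m,V_m$ be the first $m$ columns of $U,V$. Then
$$
\Delta t=V_m^\top\Delta z-\Delta r_1,\qquad\Delta\xi=U_m^\top\Delta s-\Delta r_2 ,
$$
and consequently
$$
\Delta q=X_m\Delta z-U_m\Delta r_1,\qquad X_m^\top\Delta s=V_m\Delta r_2-\Delta z .
$$
Monotonicity of $\partial h$ gives
$$
\langle V_m\Delta r_2-\Delta z,\ \Delta z-X_m^{-1}U_m\Delta r_1\rangle\ge0 .
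$$
Hence
$$
\|\Delta z\|\le\|V_m\Delta r_2\|+\|X_m^{-1}U_m\Delta r_1\|\le C\chi^2\|\Delta r\|.
$$
The preceding identities now give $\|(\Delta t,\Delta\xi)\|\le C\chi^4\|\Delta r\|$. Dividing $\mathcal T$ by $C\chi^2$ proves regularity.

At the zero we have $q=Xz$ and $x-z=X^\top s$, so $z=z^*$. There $t=V^\top z^*$ and $\xi=U^\top X^{-\top}(x-z^*)$, which gives the stated radius. ∎

**Theorem 5.2 (One logarithm per update).** Fix $k\ge1$, and let $\epsilon\in(0,\frac12]$.

1. Under (9), a deterministic sign-based method attains relative accuracy $\epsilon$ for every proper closed convex $h$ with at most $C\log^k(\chi/\epsilon)$ evaluations.
2. If $\min\{\chi,1/\epsilon\}\ge C$, there are data $D,U,V,x,R$ in dimension $d=2k$ satisfying (9) for which every such method needs at least $c\log^k\min\{\chi,1/\epsilon\}$ evaluations on some $h$.

*Proof.* Part 1 follows from Lemma 5.1 and Theorem 3.8 after translating and rescaling $(t,\xi)$.

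For part 2, put $\kappa=(\chi-1)/2$ and take
$$
D=I,\quad x=0,\quad R=\frac1{\sqrt{2\kappa}},\quad U=\sqrt{2\kappa}\begin{pmatrix}I\\0\end{pmatrix},\quad V=\sqrt{2\kappa}\begin{pmatrix}0\\I\end{pmatrix}.
$$
Since $V^\top U=0$, we have $X_j^{-1}=I-U_jV_j^\top$, and (9) holds.

Let $f$ be $1$-strongly convex with $\kappa$-Lipschitz gradient and minimizer $t^*$ in the unit ball. Define $M$ on $\mathbb R^{2k}$ by
$$
M(Ut-V\xi)=f(t)+\langle\xi,t\rangle+\tfrac\kappa2\|\xi\|^2 .
$$
The right side is convex in $(t,\xi)$, and its gradient is Lipschitz with constant $\kappa+1\le2\kappa$. Hence $M=M_h$ for some $h$, by Proposition 2.2.

Formula (11) becomes $\ell=f(t)-\frac\kappa2\|\xi\|^2$. So $r_2=\nabla f(t)$ and $r_1=-\kappa\xi$, and an evaluation reveals only the signs of $\nabla f(t)$. By (10),
$$
V^\top z=t-\kappa\xi,\qquad U^\top z=-\nabla f(t)-\xi .
$$
In particular, $\|z^*\|=R\|t^*\|\le R$.

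If $\|z-z^*\|\le\epsilon R$, then $\|t-t^*-\kappa\xi\|\le\epsilon$ and $\|\nabla f(t)+\xi\|\le\epsilon$. Strong convexity gives
$$
(1+\kappa)\|t-t^*\|\le\|t-t^*+\kappa\nabla f(t)\|\le(1+\kappa)\epsilon .
$$
The method thus locates the minimizer of $f/\kappa$ within $\epsilon$ from gradient signs. Theorem 4.4 applies with $\mu=1/\kappa$. ∎

**Remark 5.3 (Role of the conditioning).** The exponent describes the joint dependence on $\chi$ and $\epsilon$. Restarting Theorem 3.8 each time the distance to the zero has shrunk by the factor $\chi$ gives $\mathcal O(\log^{k-1}\chi\cdot\log(\chi/\epsilon))$ evaluations. For $k\ge2$, the minimum in part 2 therefore cannot be replaced by $1/\epsilon$. For $k=1$, the count is $\mathcal O(\log\chi+\log(1/\epsilon))$ with an absolute constant.

## 6 Conclusions

The second logarithm in the bilevel search of [13] can be removed without using residual magnitudes. In a deterministic sign-based search, one convex and one concave variable together cost a single logarithm, while variables of the same type each cost their own. For a fixed number of factor updates, and conditioning polynomially related to $1/\epsilon$, the optimal exponent is the number of updates.

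Three questions remain. First, Lemma 2.4 fits the hard function to the points queried, so Theorem 4.4 does not cover randomized methods. Second, the lower bound does not match the restarted bound of Remark 5.3 when $\log(1/\epsilon)$ is much larger than $\log\chi$. Third, our constants depend on $k$ and have not been optimized, and the practical performance of Algorithm 1 has not been tested.
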